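# Normalization of the Objective Function and the Convergence Rate of Constructive Neural Networks

Claude

*Autonomous unpublished manuscript*

Abstract— **A constructive algorithm trains each new hidden unit to maximize its squared covariance with the residual error, with or without division by the variance of the unit. The classical error bounds favor the division. We study division by the power $\alpha\in[0,1]$ of the variance. For sigmoidal units, three inputs and arbitrary input measures, the worst-case squared error with $n$ units is shown to be $n^{-\min(4/3,\,2-\alpha)+o(1)}$. The rate is thus optimal up to $\alpha=2/3$ and deteriorates beyond it. For the fully normalized objective function, it is exactly of order $1/n$ in every dimension $d\ge3$. We also give a target with two hidden units which the plain covariance recovers in two steps, while the normalized objective functions never terminate and leave a squared error of order $1/n$.**

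Keywords— **Constructive algorithms, cascade-correlation, normalization, orthogonal greedy algorithm, convergence rate.**

## I. Introduction

Constructive algorithms build a feedforward network one hidden unit at a time. The input weights of a candidate unit are trained on an objective function and then frozen, after which the output weights are refitted. Since a frozen unit is never revised, the objective function largely decides how big the network has to be.

### A. Covariance or Correlation

Let $e$ be the residual error, which has mean zero when the network has an output bias. Let $g$ be the candidate unit and $\sigma(g)$ its standard deviation. Kwok and Yeung [1] derived objective functions whose population versions are

$$S_1=\frac{\langle e,g\rangle^2}{\|g\|^2},\qquad S_2=S_{cascor}^2=\langle e,g\rangle^2,\qquad S_3=\frac{\langle e,g\rangle^2}{\sigma(g)^2}.$$

For targets that are finite sums of hidden units, they bounded the squared error by $O(1/n)$, with a smaller constant when the denominator is kept. They cautioned that the bounds might not be tight, but their simulations also favored the denominator. Fahlman and Lebiere [2], on the other hand, had abandoned a true correlation because the covariance worked better.

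### B. How Much to Normalize

The two choices are the end points of the family

$$S^{(\alpha)}(g)=\frac{\langle e,g\rangle^2}{\sigma(g)^{2\alpha}},\qquad 0\le\alpha\le1. \tag{1}$$

Every member can be computed in $O(N)$ time from $N$ patterns. We ask how large $\alpha$ can be before the order of convergence suffers.

The danger is that the denominator rewards units that respond to very few inputs. We show that such units can win every competition, indefinitely, against the units of which the target is composed.

### C. Organization of this Paper

Section II states the results, and Section III compares them with earlier work. Section IV discusses their practical meaning, and Section V concludes. All proofs are collected in the Appendix.

## II. Convergence Rates of the Objective Functions

The input measure $\mu$ is a probability measure with bounded support in $\mathbb R^d$, $d\ge2$. Norms and inner products are those of $L^2(\mu)$, and $\bar g$ denotes the mean of $g$.

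The set $\Gamma$ of hidden units consists of the logistic units $\gamma(\ell)=1/(1+\exp(-\ell))$, with $\ell$ affine, and the threshold units $1_H$, with $H=\{\ell>0\}$ or $\{\ell\ge0\}$. Rescaling these to hyperbolic tangent units only multiplies (1) by a constant. We give (1) the value zero when $\sigma(g)=0$.

The network $f_n$ is the orthogonal projection of the target $f$ onto the span of $1,g_1,\dots,g_n$, and $e_n=f-f_n$. In a *$\rho$-run*, each $g_n$ attains at least the fraction $\rho>0$ of the supremum over $\Gamma$ of the objective function, computed with $e=e_{n-1}$. A run with $\rho=1$ is *exact*.

As in [1], the targets are finite sums $f=v_0+\sum_jv_jg_j^*$ with $g_j^*\in\Gamma$. Taking the infimum over such representations, put

$$V_\alpha(f)=\inf\sum_j|v_j|\,\sigma(g_j^*)^\alpha .$$

This is nonincreasing in $\alpha$. The symbol $\asymp$ denotes equality up to constant factors.

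### A. Rate for $S_1$ and $S_3$

**Theorem 1:** Let $f(x)=\tanh(x_3+1)-\tanh(x_3-1)$. There is an input measure on $\mathbb R^3$ for which exact runs exist for all four objective functions, and

1. every exact run with $S_2$ or $S_{cascor}$ has $e_2=0$;
2. every exact run with $S_1$ or $S_3$ has $\|e_n\|^2\asymp1/n$ for all $n\ge1$.

The order $1/n$ obtained in [1] for the normalized objective functions is therefore attained on one fixed problem, with a smooth two-unit target. Neither local optima nor the breaking of ties plays any part.

### B. Rate for Partial Normalization

The loss begins before $\alpha$ reaches one.

**Theorem 2:** There is an absolute constant $c_0>0$ with the following property. For all $d\ge3$, $1/2\le\alpha\le1$ and $n\ge1$, there are a finitely supported $\mu$ and a target with $V_0(f)\le1$ such that exact $n$-step runs with $S^{(\alpha)}$ exist, and all of them satisfy

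$$\|e_n\|^2\ge c_0\,n^{-(2-\alpha)}.$$

To see that this is sharp for $d=3$, we use two further estimates, obtained by adapting known methods. Put $\alpha_d=\lceil d/2\rceil/d$.

**Proposition 1:** For $\alpha\ne\alpha_d$ let $\kappa=\min\{1/d,\ (1-\alpha)/\lfloor d/2\rfloor\}$, and for $\alpha=\alpha_d$ let $0<\kappa<1/d$. For every $\mu$, every $\rho$-run with $S^{(\alpha)}$ satisfies

$$\|e_n\|^2\le C\rho^{-1}V_\alpha(f)^2\,n^{-1-\kappa},$$

where $C$ depends only on $d$, $\alpha$ and $\kappa$.

**Proposition 2:** For $n\ge2$ there are a measure $\mu$ and a target with $V_0(f)\le1$ on which every network with $n$ units from $\Gamma$ has squared error at least $c_d(n\log n)^{-1-1/d}$, where $c_d>0$ depends only on $d$.

Let $R_n(d,\alpha)$ be the supremum of $\|e_n\|^2$ over all input measures, all targets with $V_0(f)\le1$ and all $\frac12$-runs with $S^{(\alpha)}$. The fraction $\frac12$ serves only to ensure that runs always exist. Combining the last three results answers our question.

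**Corollary 1:** With three inputs,

$$R_n(3,\alpha)=n^{-4/3+o(1)}\quad\text{for }\alpha\le\tfrac23,\qquad R_n(3,\alpha)\asymp n^{-(2-\alpha)}\quad\text{for }\alpha>\tfrac23 .$$

For every $d\ge3$ we have $R_n(d,1)\asymp1/n$. The optimal exponent $1+1/d$ is attained for $\alpha\le\alpha_d$ and is lost for $\alpha>1-1/d$.

## III. Related Work on the Convergence Rate

The algorithm with objective function (1) is the orthogonal greedy algorithm for the dictionary $\{(g-\bar g)/\sigma(g)^\alpha\}$. The bound $O(1/n)$ appears in [3] for cascade-correlation and in [4], [5] for general dictionaries. It is sharp for an orthonormal dictionary, but there no choice of $n$ terms does better. For sigmoidal units, Makovoz [6] showed that networks with squared error $O(n^{-1-1/d})$ exist.

Siegel and Xu [7], followed by Li and Siegel [8], proved that the orthogonal greedy algorithm attains the entropy rate of its dictionary. This essentially gives the case $\alpha=0$ of Proposition 1. We use their volume argument, together with the shallow packing lemma of Dutta, Ezra and Ghosh [9]. Our main contribution lies in Theorems 1 and 2, which show that rescaling the same hidden units can remove the whole improvement, and locate where the loss starts.

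Rescaled units also define the weighted variation spaces of DeVore *et al.* [10] and of Yang and Shi [11]. Those works concern best approximation by rectified linear units on a given domain, for enlarged classes of targets. In Corollary 1 the class of targets stays fixed, and only the selection rule changes.

The preference of a normalized criterion for small sets resembles the end-cut preference of regression trees [12]. An empirical comparison of criteria for candidate training is given in [13].

For threshold units, Proposition 2 is essentially known [14], [15]. To include logistic units we borrow a substitution of Bartlett and Williamson [16].

## IV. Some Practical Concerns

### A. Scope of the Examples

The slow runs in Theorems 1 and 2 select indicators of single points. On the support of $\mu$, these are uniform limits of logistic units. Projections depend continuously on linearly independent units, and the supremum of (1) depends continuously on $e$. Hence, for any fixed $n$ and $\rho<1$, some $\rho$-run with finite weights has an error arbitrarily close to that of the exact run.

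The input measures are specially constructed, and the constants are very small. The results therefore do not conflict with the simulations in [1], which use uniform inputs on a square and at most 15 units.

### B. A Remedy

By Proposition 1, normalization does bring a benefit, since it replaces $V_0(f)$ by the smaller $V_\alpha(f)$. Part of this benefit can be kept at no cost in the exponent. As $\alpha_d\ge1/2$, the objective function

$$\frac{\big(\sum_p(E_p-\bar E)(H_p-\bar H)\big)^2}{\sqrt{\sum_p(H_p-\bar H)^2}}$$

has the optimal worst-case exponent in every dimension $d\ge2$. Here $E_p$ and $H_p$ are the residual error and the activation on pattern $p$, and $\mu$ is the empirical measure.

## V. Conclusion

The denominator of the objective function affects the order of convergence. With three or more inputs, the covariance of cascade-correlation has the optimal worst-case exponent and the true correlation does not. With three inputs, the transition occurs exactly at $\alpha=2/3$.

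For $d\ge4$ we have located the transition only between $\lceil d/2\rceil/d$ and $1-1/d$. For $d=2$ we have shown only that there is no loss up to $\alpha=1/2$.

## APPENDIX

Throughout, $Q(g)=|\langle e,g\rangle|/\sigma(g)^\alpha$, and $X$ is a bounded set carrying $\mu$. A *ramp* is a function $\varphi(\ell)$, with $\ell$ affine and $\varphi:\mathbb R\to[0,1]$ nondecreasing. Its level sets $\{g>s\}$ are half-spaces, possibly trivial. If $\bar e=0$, then

$$\langle e,g\rangle=\int_{\inf_Xg}^{\sup_Xg}\langle e,1_{\{g>s\}}\rangle\,ds. \tag{2}$$

### A. Decoys and Guards

In both constructions, $X$ consists of points $[t,z]=(t,t^2,z)$ with $0\le t\le1$ and $|z|\le Z$. On these points, the affine functions are exactly the functions $\ell=P(t)+bz$ with $\deg P\le2$.

The set $X$ contains finitely or countably many *clusters*. Cluster $j$ consists of a *decoy* $p_j=[t_j,z_j]$ of mass $w_j>0$, and four *guards* $[t_j\pm\tau_j,z_j\pm\eta]$ of mass $W_j$ each. All other points of $X$ satisfy $|t-t_j|\ge r_j>0$. With $\Lambda_j=\log_2(1/(w_jW_j))$, we require

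$$128w_j\le W_j\le\tfrac1{10},\qquad r_j^2-\tau_j-2Z\tau_j^2/\eta\ge(1+\Lambda_j)\tau_j^2. \tag{3}$$

The second condition is met by choosing $\tau_j>0$ last and small enough. Taking $\ell=\tau_j^2/2-(t-t_j)^2$ shows that $1_{p_j}$ is a threshold unit on $X$.

Call a ramp *guarded* if its value at each decoy lies between its least and greatest values on the guards of that decoy.

**Lemma 1:** Let $1/2\le\alpha\le1$, $\bar e=0$ and $|e|\le2$. Suppose that $Q_*=\max_jQ(1_{p_j})$ exists and is positive, and that

(a) whenever $e(p_j)\ne0$, the values of $e$ on the guards of $p_j$ have the opposite sign and magnitude at least $50w_j$;

(b) every guarded ramp $g$ has $Q(g)\le Q_*/4$.

Then $\max_\Gamma Q=Q_*$, and every maximizer is, on $X$, a nonconstant affine function of some $1_{p_j}$ with $Q(1_{p_j})=Q_*$. If $\alpha=1$, the corresponding conclusion holds for $S_1$, with the decoys that maximize $S_1(1_{p_j})$.

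*Proof.* By (b), we need only consider a unit $g\in\Gamma$ that is not guarded. Replacing $g$ by $1-g$ if necessary, assume that $g$, and hence its net input $\ell$, is larger at some decoy $p=p_j$ than at all four guards. We drop the index $j$ from the parameters of this cluster.

*Step 1: $g$ falls rapidly outside the cluster.* Write $P(t)=P(t_j)+B(t-t_j)-A(t-t_j)^2$, and let $q$ be a guard of $p$ at which $\ell$ is largest. Then

$$\Delta=\ell(p)-\ell(q)=A\tau^2-|B|\tau-|b|\eta>0 .$$

Thus $A>0$, $|B|<A\tau$, $|b|<A\tau^2/\eta$ and $\Delta\le A\tau^2$. For $x\in X$ outside the cluster, (3) gives

$$\ell(p)-\ell(x)\ge A(r^2-\tau-2Z\tau^2/\eta)\ge(1+\Lambda)\Delta. \tag{4}$$

In particular, $p$ is the unique maximizer of $\ell$ on $X$.

Put $\lambda=g(p)-\inf_Xg$, $G=(g-\inf_Xg)/\lambda$ and $u=G(q)<1$. Since $\lambda\le1$, we have $Q(g)\le Q(G)$.

For $0\le a<1$, the function $\log(\gamma-a)$ is concave where it is defined. Indeed, its derivative is the product of the positive nonincreasing functions $\gamma/(\gamma-a)$ and $1-\gamma$. Together with (4), this yields

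$$0\le G(x)\le u^{1+\Lambda}\quad\text{outside the cluster}. \tag{5}$$

When $u=0$, as for every threshold unit, (5) follows from monotonicity alone.

*Step 2: removing the peak.* Write $G=\tilde G+(1-u)1_p$, where $\tilde G=\min(G,u)$. The ramp $\tilde G$ is guarded. At $p$ this is clear. At another decoy, $\ell$ cannot exceed its values on all four guards, since that decoy would then maximize $\ell$. Nor can it be below all four, since Step 1 applied to $-\ell$ would give $A<0$.

As $\tilde G$ is maximal at $p$, its covariance with $1_p$ is nonnegative. Hence $\sigma(G)\ge\sigma(\tilde G)$, and

$$|\langle e,\tilde G\rangle|/\sigma(G)^\alpha\le Q_*/4. \tag{6}$$

*Step 3: the case $u\ge1/2$.* By (5), $G(q)-G(x)\ge u-u^2\ge(1-u)/2$ for all $x$ outside the cluster. These points have mass at least $1/2$, so $\sigma(G)^2\ge W(1-u)^2/8$. Also $|\langle e,1_p\rangle|\le Q_*w^{\alpha/2}$. Therefore

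$$Q(G)\le Q_*/4+Q_*(8w/W)^{\alpha/2}\le3Q_*/4 .$$

*Step 4: the case $u<1/2$.* If $e(p)\langle e,G\rangle\le0$, then $|\langle e,G\rangle|\le|\langle e,\tilde G\rangle|$, and (6) gives $Q(G)\le Q_*/4$.

Otherwise we may assume that both factors are positive. By (5), $G\le uwW$ outside the cluster. Condition (a) then gives

$$0<\langle e,G\rangle\le we(p)-50wWu+2wWu\le we(p)(1-24Wu). \tag{7}$$

The function $G-1_p$ vanishes at $p$ and has mean at most $5Wu$. Hence

$$\sigma(G)^2\ge w(1-w)-10wWu\ge w(1-w)(1-20Wu).$$

It follows that $Q(G)^2\le Q(1_p)^2(1-24Wu)$. So $Q(g)\le Q_*$, and equality requires $u=0$, that is, $G=1_p$, together with $Q(1_p)=Q_*$.

*Step 5: the objective function $S_1$.* For $\alpha=1$ we have $S_1\le Q^2$ and $S_1(1_{p_j})=(1-w_j)Q(1_{p_j})^2$. Units with $Q\le3Q_*/4$ are thus not maximizers, and only the situation of (7) remains. There $g(p)\ge\lambda$, while $1-g\ge\lambda/2$ off $p$. Both $g$ and $1-g$ therefore have squared norm at least $\lambda^2w$. By (7), either one has $S_1\le S_1(1_p)(1-24Wu)^2$, and we conclude as before. □

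### B. Proof of Theorem 1

*The measure.* Let $\nu$ be the uniform probability measure on the middle-third Cantor set $\mathcal C$. Stage $k$ of the construction of $\mathcal C$ has $2^k$ closed intervals, each of $\nu$-measure $2^{-k}$.

Take $c=10^{-5}$, $\eta=Z=1$, and an integer $k_0\ge6$ to be fixed below. For each $k\ge k_0$ and each interval of stage $k$, place a cluster of *generation* $k$, with $t_j$ at the midpoint of the interval and

$$z_j=0,\qquad w_j=c4^{-k},\qquad W_j=4^{-k},\qquad r_j=3^{-k-1}/2 .$$

Different clusters lie in different gaps of $\mathcal C$, and their total mass is below $1/2$. Divide the remaining mass equally between two copies of $\nu$, on the levels $z=1$ and $z=-1$.

The target is even in $z$, and $2\tanh1\ne\tanh2$. On $X$ it is thus a nonconstant affine function of $1_{\{z=0\}}$, and we may take $f=1_{\{z=0\}}$.

*The normalized objective functions.* Let $\alpha=1$. We show by induction that each step selects a remaining decoy of the earliest remaining generation, say generation $k$.

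Let $R$ be the set of remaining decoys, and $U$ the complement of the set of selected decoys. Then

$$e=1_R-m1_U,\qquad m=\mu(R)/\mu(U).$$

Here $c2^{-k}\le\mu(R)\le2c2^{-k}$, and so $c2^{-k}\le m\le4c2^{-k}$. Since $k\ge6$, condition (a) holds. Among the decoys, both $Q$ and $S_1$ are largest exactly at the remaining ones of generation $k$, and $Q_*\ge\sqrt c\,2^{-k}/2$.

To check (b), let $g=\varphi(P(t)+bz)$ be guarded. Put $h=g-\bar g$, $\sigma=\sigma(g)$ and $h_0(t)=h([t,0])$. The value $h_0(t)$ lies between $h([t,1])$ and $h([t,-1])$, and each copy of $\nu$ has mass at least $1/4$. Hence

$$\int|h_0|\,d\nu\le4\int|h|\,d\mu\le4\sigma .$$

Fix a generation $i\ge k$. The function $h_0$ is monotone on all intervals $I$ of stage $i$, with at most one exception. When it is monotone on $I$, the value of $|h_0|$ at the midpoint is a lower bound for $|h_0|$ on one of the two outer thirds. The decoy $p$ of $I$ then satisfies

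$$|h(p)|\le2^{i+1}\int_I|h_0|\,d\nu .$$

These decoys contribute at most $8c2^{-i}\sigma$ to $\int_R|h|\,d\mu$. At the exceptional decoy, $|h|$ is at most its largest value on the guards, which is at most $2^i\sigma$. This decoy contributes at most $c2^{-i}\sigma$. Summing over $i\ge k$,

$$|\langle e,g\rangle|\le\int_R|h|\,d\mu+m\sigma\le22c2^{-k}\sigma\le Q_*\sigma/4 .$$

Lemma 1 now completes the induction. After $n$ steps we have $2^k\le n+2^{k_0}<2^{k+1}$, and $\|e_n\|^2=\mu(R)(1-m)\asymp1/n$.

*The covariance, first step.* A logistic unit has oscillation less than one on $X$. By (2), it cannot maximize $|\langle e,g\rangle|$ when the supremum is positive. We therefore consider only half-spaces $H$, which are closed under complementation.

Let $A_z=\{t:[t,z]\in H\}$, let $T=\mu(z=0)$, and let $\nu_0,\nu_1$ be the conditional laws of $t$ given $z=0$ and $z=1$. Then

$$\langle e_0,1_H\rangle=T(1-T)\Big[\nu_0(A_0)-\tfrac12\nu_1(A_1)-\tfrac12\nu_1(A_{-1})\Big].$$

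We claim that, for large $k_0$, the bracket is at least $1/2$ only if $H$ equals $\{z\ge0\}$ or $\{z\le0\}$ almost everywhere.

By symmetry let $b\ge0$, so that $A_{-1}\subset A_0\subset A_1$. The bracket is at least $1/2$ exactly when

$$\nu_1(A_1^c)\ge\nu_1(A_{-1})+2\nu_0(A_0^c). \tag{8}$$

If the left side is zero, then $H=\{z\ge0\}$ almost everywhere.

Suppose instead that (8) holds with a positive left side for arbitrarily large $k_0$. Then $P\le-b$ somewhere on the support of $\nu_1$. Moreover $P\not\equiv0$, since otherwise $b=0$, $H$ is empty and (8) fails. Normalize so that $\max_{[0,1]}|P|=1$, which gives $b\le1$. Pass to a subsequence along which $P\to P_*\not\equiv0$ and $b\to b_*$.

Both $\nu_0$ and $\nu_1$ give mass $2^{-k_0}$ to each interval of stage $k_0$. They thus converge weakly to $\nu$, which has no atoms. In the limit, (8) gives

$$\nu(P_*<0)\ge\nu(P_*>b_*)+2\nu(P_*<0).$$

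Hence $0\le P_*\le b_*$ on $\mathcal C$. But the support of $\nu_1$ lies within $3^{-k_0}$ of $\mathcal C$, so $P_*\le-b_*$ somewhere on $\mathcal C$. Then $b_*=0$ and $P_*\equiv0$, a contradiction. This proves the claim.

*The covariance, second step.* Up to reflection and complementation, $g_1=1_{\{z\ge0\}}$. The residual $e_1$ is then positive on $z=0$, negative on $z=1$ and zero on $z=-1$. Thus $\langle e_1,1_H\rangle$ is maximal exactly when $H$ contains every decoy and almost none of the level $z=1$, as $\{z\le0\}$ does.

For such an $H$, continuity gives $0\le P\le-b$ on $\mathcal C$. Here $b<0$, since otherwise $\ell\equiv0$. Interpolation at $0,\frac13,1$ shows that $|P'|\le C|b|$ on $[0,1]$, with $C$ absolute. On the level $z=-1$ of $X$ we obtain

$$\ell\ge|b|(1-C3^{-k_0})>0$$

when $k_0$ is large. So $g_2=1_{\{z\le0\}}$ up to complementation, and $f=g_1+g_2-1$. □

### C. Proof of Theorem 2

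It suffices to treat $d=3$ and, since the error is nonincreasing, $n\ge256$.

*The measure.* Choose an even integer $K$ with $n^{\alpha/2}/2\le K\le n^{\alpha/2}$, and put

$$L=\lceil2n/K\rceil,\qquad M=KL,\qquad c=10^{-13},\qquad w=c/M .$$

There are $M$ clusters, divided into $L$ *blocks* of $K$ consecutive indices. Their masses and signs are

$$w_j=w(2-j/M),\qquad W_j=1/(16M),\qquad\varepsilon_j=(-1)^j .$$

Let $s_i=i/(L+1)$ for $1\le i\le L$. No four of the points $[s_i,s_i^3]$ are coplanar. We can thus choose $\eta$ so small that no plane meets four of the balls of radius $6\eta$ about them. We also require the projections of these balls on the $t$-axis, and those on the $z$-axis, to be disjoint subsets of $(0,1)$.

In block $i$, take strictly increasing $t_j\in[s_i,s_i+\eta]$, and let $z_j=s_i^3+2\varepsilon_j\eta$. Let $r_j=r$ be half the least gap in the sequence $0,t_1,\dots,t_M$, and require $\tau_j\le r/2$. Each block then lies in its ball.

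The remaining mass is divided equally between two *anchors* $[0,\pm Z]$, each of which receives at least $1/4$. To choose $Z$, note that for a nonzero polynomial $P$ of degree at most two, the set

$$\Big\{t\in[0,1]:|P(t)|\le Z^{-1}\max_{[0,1]}|P|\Big\} \tag{9}$$

consists of at most two intervals. Interpolation at the ends and midpoint of either one shows that its length is $O(Z^{-1/2})$, uniformly in $P$. Take $Z>1$ so large that these lengths are below $r$. Finally, choose the $\tau_j$ to satisfy (3).

*The target.* Let $F$ equal $\varepsilon_j$ at $p_j$, $-c\varepsilon_j$ on the guards of $p_j$, and zero at the anchors. On $X$ this is a step function of $z$ alone. Its values on the six successive levels of a block are $c,-1,c,-c,1,-c$. Summing the sizes of the jumps gives $V_0(F)\le5L$.

*The run.* We show by induction that, on the target $F$, step $k\le n$ selects $p_k$. Let $U=X\setminus\{p_1,\dots,p_{k-1}\}$. The guards cancel in the mean of $F$, so

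$$e=(F-m)1_U,\qquad |m|=\Big|\sum_{j\ge k}\varepsilon_jw_j\Big|\Big/\mu(U)\le4w .$$

Condition (a) holds because $c-4w=(M-4)w\ge100w$. The selected decoys have $Q=0$, while for $j\ge k$,

$$Q(1_{p_j})^2=w_j^{2-\alpha}(1-w_j)^{-\alpha}(1-\varepsilon_jm)^2 .$$

For $j>k$, the ratio $Q(1_{p_k})^2/Q(1_{p_j})^2$ is at least $(1+\frac1{2M})(1-\frac{16c}M)>1$. Hence $p_k$ is the unique best decoy. Since $\alpha\ge1/2$,

$$Q_*\ge\tfrac12w^{1-\alpha/2}\ge\tfrac12c^{-1/4}wM^{\alpha/2}\ge600\,wM^{\alpha/2}. \tag{10}$$

To check (b), we need two estimates for half-spaces. By alternation of signs, the integral of $F1_U$ over any consecutive whole clusters has magnitude at most $2w+w/4\le3w$. The same bound holds over any part of a single cluster. The term $m1_U$ contributes at most $4w$ over any set.

First, an arbitrary half-space $H$ splits at most three blocks, which contribute at most $9Kw$. In the blocks contained in $H$, the guards cancel and each complete pair $p_{2i-1},p_{2i}$ contributes $w/M$ in magnitude. At most one remaining decoy is unpaired. These blocks thus contribute at most $3w$ altogether, and

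$$|\langle e,1_H\rangle|\le9Kw+7w\le13Kw. \tag{11}$$

Second, suppose that $H$ contains both anchors or neither. Then $|b|Z\le|P(0)|$. If $P\equiv0$, then $H$ is trivial and $\langle e,1_H\rangle=0$. Otherwise, since $|z|\le1$ on the clusters, $\ell$ has the sign of $P$ at each cluster point outside (9). The set (9) meets the $t$-ranges of at most two clusters. Apart from anchors, $H\cap X$ thus consists of parts of these two and at most three strings of consecutive whole clusters. Hence

$$|\langle e,1_H\rangle|\le15w+4w=19w. \tag{12}$$

Now let $g$ be a guarded ramp. Let $h\le1$ be its oscillation on $X$, and $h'\le1$ the absolute difference of its values at the anchors. By (2), (11) and (12),

$$|\langle e,g\rangle|\le19wh+13Kwh' .$$

Both extreme values of $g$ are attained at guards or anchors, so $\sigma(g)^2\ge h^2/(32M)$. The anchors alone give $\sigma(g)^2\ge h'^2/8$. Using $K\le M^{\alpha/2}$ and (10),

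$$Q(g)\le19w(32M)^{\alpha/2}+13Kw\,8^{\alpha/2}\le150\,wM^{\alpha/2}\le Q_*/4 .$$

Lemma 1 completes the induction.

After $n\le M/2$ steps, at least $M/2$ decoys remain. Each has mass at least $w$ and a residual of magnitude at least $1/2$. For the target $f=F/(5L)$, we get $\|e_n\|^2\ge c/(200L^2)$. The result follows from $L\le5n^{1-\alpha/2}$. □

### D. Proof of Proposition 1

We use the shallow packing lemma [9] in the following form. Let $0<\xi\le\delta\le1$. A family of half-spaces of measure at most $\delta$, whose pairwise symmetric differences have measure greater than $\xi$, has at most $C_d\,\delta^{\lceil d/2\rceil}\xi^{-d}$ members. The lemma is stated there for uniform measures on finite sets. It passes to any $\mu$ by drawing a large sample and slightly separating repeated points.

We first claim that, for each $m\ge0$, some subspace of dimension at most $m$ lies within squared distance $C(m+1)^{-\kappa}$ of every function $(g-\bar g)/\sigma(g)^\alpha$, $g\in\Gamma$. These functions have norm at most one, which settles the case $\alpha=1$ and the case of bounded $m$.

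Let $\alpha<1$ and $0<\epsilon<1/2$. For each dyadic $\delta$ with $\epsilon^{2/(1-\alpha)}<\delta\le1$, take a maximal $\epsilon^2\delta^\alpha$-separated family among the half-spaces with measure in $(\delta/2,\delta]$. Let $Y$ be the span of all their indicators. Every half-space then satisfies

$$\operatorname{dist}(1_H,Y)^2\le2\epsilon^2\mu(H)^\alpha,$$

with the smallest half-spaces being approximated by zero. Moreover,

$$\dim Y\le C\epsilon^{-2d}\sum_\delta\delta^{\lceil d/2\rceil-\alpha d}\le C\epsilon^{-2/\kappa}.$$

Here the sum is dominated by $\delta=1$ when $\alpha<\alpha_d$, and by the smallest $\delta$ when $\alpha>\alpha_d$. It is $O(\log(1/\epsilon))$ when $\alpha=\alpha_d$.

For $g\in\Gamma$ we have $g-\bar g=\int_0^1(1_{\{g>\bar g+s\}}-1_{\{g<\bar g-s\}})\,ds$. By Chebyshev's inequality, both half-spaces have measure at most $\sigma(g)^2/s^2$. Hence

$$\operatorname{dist}(g-\bar g,Y)\le2\sqrt2\,\epsilon\,\sigma(g)^\alpha/(1-\alpha),$$

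which proves the claim.

Now assume $e_n\ne0$. Put $u_k=(g_k-\bar g_k)/\sigma(g_k)^\alpha$, and let $D_k$ be the distance from $u_k$ to the span of its predecessors. We have

$$\|e_{k-1}\|^2=\langle e_{k-1},f\rangle\le\rho^{-1/2}V_\alpha(f)\,|\langle e_{k-1},u_k\rangle|,$$

$$\|e_{k-1}\|^2-\|e_k\|^2=\langle e_{k-1},u_k\rangle^2/D_k^2 .$$

These imply $\|e_k\|^{-2}-\|e_{k-1}\|^{-2}\ge\rho V_\alpha(f)^{-2}D_k^{-2}$. Summing, and applying the inequality of the arithmetic and geometric means,

$$\|e_n\|^{-2}\ge\rho V_\alpha(f)^{-2}\,n\Big(\prod_{k=1}^nD_k^2\Big)^{-1/n}. \tag{13}$$

The product is the determinant of the Gram matrix of $u_1,\dots,u_n$. Let $\lambda_1\ge\dots\ge\lambda_n$ be its eigenvalues. The claim gives $\sum_{i>m}\lambda_i\le Cn(m+1)^{-\kappa}$. Taking $m=\lfloor i/2\rfloor$ yields $\lambda_i\le Cn\,i^{-1-\kappa}$. The geometric mean of the eigenvalues is therefore at most $Cn^{-\kappa}$, and (13) gives the result. □

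### E. Proof of Proposition 2

Let $\mu$ be uniform on a cubic grid of $N=D^d$ points in the unit ball, with spacing of order $1/D$. Any assignment of values $\pm a$ on the grid extends, by disjoint smooth bumps that are flat near their centers, to a function whose Sobolev norm in $H^{(d+1)/2}$ is at most $CaD^{(d+1)/2}$.

By [15, Theorem 1], a function of unit norm in this space lies, on the ball, in a fixed multiple of the closed symmetric convex hull of the threshold units. Averaging over small translations transfers this statement from Lebesgue measure to the values on the grid. Hence, for some $a\asymp D^{-(d+1)/2}$, all $2^N$ assignments have $V_0\le1$.

On the grid, every network is a limit of logistic networks with no zero output, so it suffices to consider those. After the grid is rescaled to $\{1,\dots,D\}^d$, a logistic unit takes the form $1/(1+y_0y_1^{x_1}\cdots y_d^{x_d})$ with all $y_i>0$. Clearing the positive denominators, the sign of the output at each grid point is that of a polynomial of degree $J\le n(dD+1)+1$ in $q=n(d+2)+1$ parameters.

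For $N\ge q$, Warren's theorem [17] bounds the number of resulting sign patterns by $(12JN/q)^q\le N^{Cn}$. At most $2^N\exp(-N/8)$ assignments lie within Hamming distance $N/4$ of a given pattern. We can therefore choose $N\asymp n\log n$ so that some assignment is farther than $N/4$ from every pattern. On this target, every network has squared error at least $a^2/4\asymp N^{-1-1/d}$. □

## References

[1] T.Y. Kwok and D.Y. Yeung, "Objective functions for training new hidden units in constructive neural networks," *IEEE Transactions on Neural Networks*, vol. 8, 1997.

[2] S.E. Fahlman and C. Lebiere, "The cascade-correlation learning architecture," in *Advances in Neural Information Processing Systems 2*, pp. 524–532, 1990.

[3] G.P. Drago and S. Ridella, "Convergence properties of cascade correlation in function approximation," *Neural Computing & Applications*, vol. 2, pp. 142–147, 1994.

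[4] R.A. DeVore and V.N. Temlyakov, "Some remarks on greedy algorithms," *Advances in Computational Mathematics*, vol. 5, pp. 173–187, 1996.

[5] A.R. Barron, A. Cohen, W. Dahmen, and R.A. DeVore, "Approximation and learning by greedy algorithms," *The Annals of Statistics*, vol. 36, pp. 64–94, 2008.

[6] Y. Makovoz, "Random approximants and neural networks," *Journal of Approximation Theory*, vol. 85, pp. 98–109, 1996.

[7] J.W. Siegel and J. Xu, "Optimal convergence rates for the orthogonal greedy algorithm," *IEEE Transactions on Information Theory*, vol. 68, 2022.

[8] Y. Li and J.W. Siegel, "Entropy-based convergence rates of greedy algorithms," arXiv:2304.13332.

[9] K. Dutta, E. Ezra, and A. Ghosh, "Two proofs for shallow packings," *Discrete & Computational Geometry*, vol. 56, 2016. For half-spaces, see E. Ezra, "Shallow packings in geometry," arXiv:1412.5215, Corollary 4.1.

[10] R. DeVore, R.D. Nowak, R. Parhi, and J.W. Siegel, "Weighted variation spaces and approximation by shallow ReLU networks," arXiv:2307.15772.

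[11] J.-Q. Yang and L. Shi, "Boundary geometry determines optimal shallow ReLU approximation under weighted coefficient constraints," arXiv:2610.36854.

[12] L. Breiman, J.H. Friedman, R.A. Olshen, and C.J. Stone, *Classification and Regression Trees*, Wadsworth, 1984.

[13] L. Prechelt, "Investigation of the CasCor family of learning algorithms," *Neural Networks*, vol. 10, 1997.

[14] J.W. Siegel, "Optimal approximation of zonoids and uniform approximation by shallow neural networks," arXiv preprint, 2023.

[15] T. Mao, J.W. Siegel, and J. Xu, "Approximation rates for shallow ReLU$^k$ neural networks on Sobolev spaces via the Radon transform," arXiv:2408.10996.

[16] P.L. Bartlett and R.C. Williamson, "The VC dimension and pseudodimension of two-layer neural networks with discrete inputs," *Neural Computation*, vol. 8, 1996.

[17] H.E. Warren, "Lower bounds for approximation by nonlinear manifolds," *Transactions of the American Mathematical Society*, vol. 133, pp. 167–178, 1968.
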